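\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\PFA}{\mathsf{PFA}}
\newcommand{\EDD}{\mathsf{EDD}}
\newcommand{\SEDD}{\mathsf{SEDD}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\tb}{\bar\tau}

\title{Third-Order Optimality in Quickest Detection of Non-Stationary Multistream Signals in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the information about a change grows nonlinearly in time, detection procedures are known to be optimal only to first order. We study third-order optimality, that is, optimality up to a vanishing additive error in the delay, for several streams observed in continuous time in white Gaussian noise. The signal is $\theta S(t-\nu)$, and its energy $\psi$ is smooth and regularly varying with index $\gamma>0$. The vector $\theta$ has any prior with compact support not containing zero. The change point $\nu$ is exponential, and its rate and the false alarm probability both tend to zero, neither too slowly.

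We prove that the mixture Shiryaev and Shiryaev--Roberts procedures are third-order optimal if and only if $\psi(t)/t\to\infty$ when $|\theta|$ is random, and if and only if $\psi(t)/\sqrt t\to\infty$ when $|\theta|$ is known. When they are not, we find the leading term of their excess delay. Adjusting the threshold to the estimated information rate gives third-order optimality for $\gamma>1/3$. For power-law signals and finitely many values of $\theta$, we give an explicit third-order optimal procedure for every $\gamma>0$. These procedures also yield third-order solutions of Pollak's minimax problem, with $\theta$ averaged over its prior.
\end{abstract}

\section{Introduction}

An epidemic wave accelerates, and the echo of a receding object fades. In such applications the Kullback--Leibler information collected during the first $t$ units of time after a change has the form $I\psi(t)$, where $\psi$ is not linear. Often there are many data streams, and neither the affected streams nor the signal amplitudes are known.

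For stationary data the theory is very precise. A procedure is called first-order optimal if the ratio of its delay to the optimal delay tends to one. It is second-order optimal if the difference is bounded, and third-order optimal if the difference vanishes. For a known stationary change, Shiryaev \cite{Sh} proved that thresholding the posterior probability is exactly optimal. Pollak \cite{Po} proved that a randomized Shiryaev--Roberts (SR) procedure is third-order minimax; see also \cite{TPP}. Fellouris and Sokolov \cite{FS} obtained second-order minimax procedures for multistream i.i.d.\ data. A recent survey of the multistream problem is \cite{HK}.

For general models with linear information growth, first-order optimality was established by Lai \cite{Lai}, by Tartakovsky and Veeravalli \cite{TV}, and in continuous time by Baron and Tartakovsky \cite{BT}. Liang, Tartakovsky and Veeravalli \cite{LTV} extended the minimax theory to nonlinear $\psi$. Tartakovsky and Spivak \cite{TS} showed that mixture SR procedures are first-order optimal in multistream models with $\psi(t)\ge t$. Their simulations reveal sizeable errors in the first-order formula. They put higher-order approximations first on their list of open problems, but regard them as out of reach in the general non-i.i.d.\ case. We know of no third-order optimality theorem for nonlinear $\psi$. For sublinear $\psi$, a first-order theorem does not exclude a loss of any power of $|\log\alpha|$ below the leading one, where $\alpha$ is the false alarm probability.

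Here we develop a third-order theory for a continuous-time counterpart of the Gaussian signal model of \cite{TS}. As in \cite{LTV}, the signal depends on the time elapsed since the change. Let $\rho$ be the rate of the exponential prior and $b=|\log(\alpha\rho)|$, and suppose that $\alpha$ and $\rho$ decay faster than every power of $1/b$. Let $\psi$ be smooth and regularly varying with index $\gamma$, let $\Psi$ be its inverse, and put $p=1/\gamma$. The signal vector $\theta$ has a prior with compact support not containing zero. For the delay averaged over the priors we prove the following.

\begin{enumerate}
\item If the information number $I_\theta=|\theta|^2/2$ is random, the mixture Shiryaev and SR procedures exceed the optimal delay by an explicit positive multiple of $\Psi(b)/b$, to leading order.
\item If $I_\theta=I$ is constant and $\gamma<2$, they exceed it by
\[
\bigl(p(p-1)^2+o(1)\bigr)\,\Psi(b/I)/b^2 .
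\]
For constant $I_\theta$ and any $\gamma$, they are third-order optimal exactly when $\psi(t)/\sqrt t\to\infty$. In particular, for $\gamma<1/2$ their loss is unbounded even with one stream and a completely known signal.
\item A simple rate-adjusted threshold is third-order optimal for $\gamma>1/3$. If the prior has finite support and the signal is eventually a power of time, an explicit correction covers all remaining $\gamma>0$.
\item Pollak's minimax delay, with $\theta$ averaged, equals the optimal Bayesian delay up to an error smaller than every power of $1/b$. Each third-order Bayesian procedure yields a third-order minimax one.
\end{enumerate}

The idea that a nearly optimal threshold should depend on the information number of the likeliest alternative is due to Lorden \cite{Lo}, in i.i.d.\ hypothesis testing. Lerche \cite{Le} and Beibel \cite{Be} analyzed Brownian motion with an unknown constant drift through the posterior process, with a time cost proportional to the squared drift. Our main tool is a formula for the excess delay in general It\^o models whose information rate varies slowly just before the alarm. It requires no renewal theory.

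Section~\ref{s2} proves this formula. Section~\ref{s3} applies it to non-stationary multistream signals and also expands the optimal delay. Section~\ref{s4} treats the minimax problem. Section~\ref{s5} contains remarks and open questions.

\section{Higher-Order Theory for General Continuous-Time Models}\label{s2}

\subsection{The Model and Notation}

The number of streams $N$ is fixed, and we observe
\[
dX_t=f_t\,dt+dw_t,\qquad t\ge0 .
\]
Here $w$ is a standard Brownian motion in $\mathbb R^N$ with respect to some filtration. The change point $\nu$ is measurable at time zero in that filtration and is exponential with rate $\rho$. The drift $f$ is progressively measurable, vanishes before $\nu$, and satisfies $\Eb\int_0^t|f_s|^2ds<\infty$ for all $t$. It may depend on unknown parameters and on past observations.

Let $\Fc_t$ be the augmented filtration of the observations, enlarged by an independent randomization. A detection procedure is an $\Fc_t$-stopping time. Under $\Pb_\infty$ there is no change. Put
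\[
q_t=\Pb(\nu>t\mid\Fc_t),\qquad Y_t=-\log q_t,\qquad m_t=\Eb[f_t\mid\Fc_t].
\]

We use three standard facts from filtering theory \cite[Ch.~7, 8]{LS}.
\begin{itemize}
\item The innovation $\tilde w_t=X_t-\int_0^tm_sds$ is a Brownian motion.
\item The law of $X$ on $[0,t]$ has density $\exp(\int_0^tm\cdot dX-\frac12\int_0^t|m|^2ds)$ with respect to $\Pb_\infty$.
\item For a bounded parameter $\theta$ fixed at time zero, $d\,\Eb[\theta\mid\Fc_t]=\mathsf{Cov}(\theta,f_t\mid\Fc_t)\,d\tilde w_t$.
\end{itemize}
By Bayes' formula, $q_t$ equals $e^{-\rho t}$ divided by the above density. Hence
\begin{equation}\label{Y}
Y_t=U_t+\int_0^tm_s\cdot d\tilde w_s,\qquad U_t=\int_0^t\bigl(\rho+\tfrac12|m_s|^2\bigr)ds .
\end{equation}

Let $\tau_y=\inf\{t:Y_t\ge y\}$. Since $0\le Y\le y$ up to time $\tau_y$, localization in \eqref{Y} gives $\rho\,\Eb\tau_y\le y$. It also gives Wald's identity
\begin{equation}\label{wald}
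\Eb[U_{T_2}-U_{T_1}\mid\Fc_{T_1}]=\Eb[Y_{T_2}-Y_{T_1}\mid\Fc_{T_1}]
\end{equation}
for all stopping times $T_1\le T_2\le\tau_y$.

\subsection{Optimality Criterion}

The false alarm probability of a finite stopping time $T$ is $\PFA(T)=\Pb(T\le\nu)=\Eb q_T$. Its expected detection delay is
\begin{equation}\label{edd}
\EDD(T)=\Eb(T-\nu)^+=\Eb\int_0^T(1-q_t)\,dt=\Eb\int_0^TG_t\,dU_t,
\qquad G_t=\frac{1-q_t}{\rho+|m_t|^2/2}.
\end{equation}
We call $G_t$ the \emph{price of information}, since it is the delay paid for one unit of expected growth of $Y$. Define
\[
\Cb(\alpha)=\{T:\PFA(T)\le\alpha\},\qquad \EDD^*=\inf_{T\in\Cb(\alpha)}\EDD(T),\qquad \Delta(T)=\EDD(T)-\EDD^* .
\]
We call $\Delta(T)$ the excess delay. A family of procedures in $\Cb(\alpha)$ is \emph{third-order optimal} if $\Delta(T)\to0$.

Write $a=|\log\alpha|$ and $b=|\log(\alpha\rho)|$. All limits are taken as $b\to\infty$. A quantity is \emph{negligible}, written $\ngl$, if it is $O(b^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We assume throughout:

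\medskip\noindent$\mathbf{CP}$. Both $\alpha$ and $\rho$ are negligible.\medskip

This condition allows $|\log\rho|=o(a)$, as in \cite{TS}, and it also allows $\rho=\alpha$. Under $\mathbf{CP}$, conditioning on $T>\nu$ changes a polynomially bounded delay only negligibly.

\subsection{Detection Procedures}

Shiryaev's procedure is $T_S=\tau_a$. Its false alarm probability is exactly $\alpha$. To define its competitor, put
\[
\ell=\min\{(\log b)^2,a/3\},\qquad \sigma=\tau_{a-\ell},\qquad \tb=\tau_{a+\ell}.
\]
By $\mathbf{CP}$, $\ell/\log b\to\infty$, so $e^{-\ell}$ is negligible.

Let $G$ be an $\Fc_\sigma$-measurable estimate of the price with $b^{-K}\le G\le b^K$, where $K$ is a constant. The \emph{rate-adjusted procedure} is
\begin{equation}\label{Tstar}
T^*=\inf\{t\ge\sigma:\ q_t\le\alpha\,G/\Eb G\}.
\end{equation}
For large $b$ we have $\sigma<T^*<\tb$ and $q_{T^*}=\alpha G/\Eb G$. Therefore $\PFA(T^*)=\alpha$.

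\subsection{The Excess Delay of a Detection Procedure}

\subsubsection{Basic Conditions}

Let $\eta=\eta_b\in[0,1/2]$. We impose two conditions.

\medskip\noindent$\mathbf C_1$. $\Eb[((\tb-\nu)^+)^2]\le b^K$.

\smallskip\noindent$\mathbf C_2$. W.o.p., $|G_t/G-1|\le\eta$ for all $t\in[\sigma,\tb]$.\medskip

Thus the price may be random, but it must be nearly constant during the final stage of observation.

\subsubsection{Heuristic Argument}

Suppose that the price equals $G$ after time $\sigma$. By \eqref{wald}, the delay is then a constant plus $\Eb[GY_T]$, while the constraint is $\Eb e^{-Y_T}=\alpha$. The minimum is attained when $q_T$ is proportional to $G$. A constant threshold therefore loses
\[
\Ent(G):=\Eb\bigl[G\log(G/\Eb G)\bigr].
\]
One might fear that a relative error $\eta$ in the price costs $\eta\,\Eb G$. That would be too large for our purposes. Theorem~\ref{t1} shows that it costs only $\eta^2\Eb G$.

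\subsubsection{Lower Bound and the Excess Delay Formula}

\begin{lemma}\label{l1}
Assume $\mathbf{CP}$, $\mathbf C_1$ and $\mathbf C_2$. The following hold uniformly in the stopping times.

(i) If $T\in\Cb(\alpha)$, then $T'=(T\vee\sigma)\wedge\tb$ satisfies
\[
\PFA(T')\le\alpha(1+e^{-\ell}),\qquad \EDD(T')\le\EDD(T)+\ngl .
\]

(ii) If $T$ and $T'$ take values in $[\sigma,\tb]$, then
\[
\bigl|\EDD(T)-\EDD(T')-\Eb[G(Y_T-Y_{T'})]\bigr|\le\eta\,\Eb\bigl[G|Y_T-Y_{T'}|\bigr]+\ngl .
\]
\end{lemma}

\begin{proof}
(i) On $\{T<\sigma\}$ we have $q_T>q_\sigma=\alpha e^\ell$. Also $q_{\tb}=\alpha e^{-\ell}$. Hence $q_{T'}\le q_T+\alpha e^{-\ell}$, which proves the first bound. Markov's inequality gives $\Pb(T<\sigma)\le e^{-\ell}$. The delay increases by at most $\Eb[(\tb-\nu)^+;T<\sigma]$, and this is negligible by $\mathbf C_1$ and the Cauchy--Schwarz inequality.

(ii) Since $G$ is $\Fc_\sigma$-measurable, \eqref{wald} gives
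\begin{align*}
\Eb[G(U_T-U_{T'})]&=\Eb[G(Y_T-Y_{T'})],\\
\Eb\bigl[G|U_T-U_{T'}|\bigr]&=\Eb[G(Y_{T\vee T'}-Y_{T\wedge T'})]\le\Eb\bigl[G|Y_T-Y_{T'}|\bigr].
\end{align*}
By \eqref{edd} and the first identity, we must bound $|\Eb\int_{T'}^T(G_t-G)\,dU_t|$.

Let $\zeta=\inf\{t\ge\sigma:|G_t/G-1|>\eta\}$. Times before $\zeta$ contribute at most $\eta\,\Eb[G|U_T-U_{T'}|]$. By \eqref{wald} and \eqref{edd}, times after $\zeta$ contribute at most
\[
\Eb\int_{\zeta\wedge\tb}^{\tb}(G_t+G)\,dU_t\le\Eb[(\tb-\nu)^+;\zeta<\tb]+b^K(a+\ell)\,\Pb(\zeta<\tb).
\]
This is negligible by $\mathbf C_1$ and $\mathbf C_2$.
\end{proof}

\begin{theorem}\label{t1}
Assume $\mathbf{CP}$, $\mathbf C_1$ and $\mathbf C_2$. Then
\begin{equation}\label{e1}
0\le\Delta(T^*)\le\eta^2\,\Eb G+\ngl .
\end{equation}
Let $T$ take values in $[\sigma,\tb]$ with $\PFA(T)=\alpha$, and put
\[
\Dc(T)=\Eb\Bigl[G\log\frac{\alpha G}{q_T\,\Eb G}\Bigr].
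\]
Then $\Dc(T)\ge0$ and
\begin{equation}\label{e2}
|\Delta(T)-\Dc(T)|\le\eta\,\Dc(T)+\eta\sqrt{2\Dc(T)\,\Eb G}+\eta^2\,\Eb G+\ngl .
\end{equation}
For Shiryaev's procedure, $\Dc(T_S)=\Ent(G)$.
\end{theorem}

\begin{proof}
Let $\varphi(x)=e^{-x}-1+x\ge0$. We first check that
\begin{equation}\label{phi}
\varphi(x)-\eta|x|\ge-\eta^2,\qquad |x|\le\varphi(x)+\sqrt{2\varphi(x)} .
\end{equation}
For $x\le0$, both inequalities follow from $\varphi(x)\ge x^2/2$. For $x\ge0$, the minimum of $\varphi(x)-\eta x$ is $-(1-\eta)\log(1-\eta)-\eta\ge-\eta^2$. The second inequality then reads $(1-e^{-x})^2\le2\varphi(x)$, which follows by differentiation.

Let $T$ take values in $[\sigma,\tb]$, and put
\[
x=Y_T-Y_{T^*}=\log\frac{\alpha G}{q_T\,\Eb G}.
\]
Since $Ge^{-x}=q_T\Eb G/\alpha$, we have
\begin{equation}\label{lag}
\Eb[Gx]=\Eb[G\varphi(x)]-\bigl(\PFA(T)/\alpha-1\bigr)\Eb G .
\end{equation}
If $\PFA(T)\le\alpha(1+e^{-\ell})$, then Lemma~\ref{l1}(ii), \eqref{phi} and \eqref{lag} give
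\[
\EDD(T)-\EDD(T^*)\ge\Eb\bigl[G(\varphi(x)-\eta|x|)\bigr]-\ngl\ge-\eta^2\Eb G-\ngl .
\]
By Lemma~\ref{l1}(i), the last bound extends to every procedure in $\Cb(\alpha)$. This proves \eqref{e1}.

If $\PFA(T)=\alpha$, then \eqref{lag} gives $\Dc(T)=\Eb[G\varphi(x)]\ge0$. By \eqref{phi} and the Cauchy--Schwarz inequality,
\[
\Eb[G|x|]\le\Dc(T)+\sqrt{2\Dc(T)\,\Eb G}.
\]
Now \eqref{e2} follows from Lemma~\ref{l1}(ii) and \eqref{e1}.
\end{proof}

\section{Detection of Non-Stationary Signals in Multiple Streams}\label{s3}

\subsection{The Signal Model}

From now on $f_t=\theta S(t-\nu)$, where $S=0$ on $(-\infty,0)$. The vector $\theta\in\mathbb R^N$ has distribution $W$ and is independent of $(\nu,w)$. We assume:

\medskip\noindent$\mathbf{CS}$. The support of $W$ is compact and does not contain $0$. The function $S$ is continuously differentiable on $[0,\infty)$ and positive on $(0,\infty)$. For some $\gamma>0$,
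\[
tS'(t)/S(t)\to(\gamma-1)/2\qquad\text{as }t\to\infty .
\]

The nonzero coordinates of $\theta$ mark the affected streams. Thus $W$ describes both the unknown subset and the unknown amplitudes. A known correlation between streams can be removed by a linear transformation, which only changes $W$. Condition $\mathbf{CS}$ covers the profile $t^{1.1}$ used in \cite{TS}, and it covers $(1+t)^{(\gamma-1)/2}$ for every $\gamma>0$.

Put
\[
\psi(t)=\int_0^tS(u)^2du,\qquad\Psi=\psi^{-1},\qquad I_\theta=|\theta|^2/2,\qquad p=1/\gamma .
\]
The functions $S$ and $S'$ grow at most polynomially. By Karamata's theorem, $tS(t)^2/\psi(t)\to\gamma$. Since $\Psi'=1/S(\Psi)^2$, it follows that, as $x\to\infty$,
\begin{equation}\label{rv}
\frac{x\Psi'(x)}{\Psi(x)}\to p,\qquad\frac{x\Psi''(x)}{\Psi'(x)}\to p-1,\qquad\Psi(x)=x^{p+o(1)} .
\end{equation}
Below, $c$ and $C$ denote positive constants that do not depend on $b$.

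The log-likelihood ratio for a change at time $s$ with signal vector $\vartheta$ is
\[
L_t(\vartheta,s)=\int_s^tS(u-s)\,\vartheta\cdot dX_u-I_\vartheta\psi(t-s).
\]
The double-mixture SR procedure of \cite{TS}, without a head start, becomes
\[
T_A=\inf\{t:R_t\ge A\},\qquad R_t=\int_0^t\!\!\int e^{L_t(\vartheta,s)}\,W(d\vartheta)\,ds .
\]
Bayes' formula gives
\begin{equation}\label{sr}
1+\rho R_t=e^{Y_t}\,\Eb\bigl[e^{-\rho(t-\nu)^+}\mid\Fc_t\bigr].
\end{equation}
In particular, $T_A\ge\tau_y$ when $1+\rho A=e^y$.

At the true parameters,
\[
L_t(\theta,\nu)=u+\sqrt2B_u,\qquad u=I_\theta\psi(t-\nu),
\]
where $B$ is a standard Brownian motion independent of $(\theta,\nu)$. Let $H_x$ be the first $u$ at which $u+\sqrt2B_u=x$, and put $H=H_b$. Then $H$ has mean $b$ and variance $2b$.

\subsection{Verification of the Basic Conditions}

\begin{lemma}\label{l2}
Assume $\mathbf{CS}$. If $\log A\le2b$ and $\psi(t)\ge Cb$, then
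\[
\Pb(T_A>\nu+t\mid\theta,\nu)\le e^{-c\psi(t)} .
\]
The same bound holds for $\tb$.
\end{lemma}

\begin{proof}
In the integral defining $R_{\nu+t}$, keep only $s\in[\nu,\nu+1]$ and $|\vartheta-\theta|\le|\theta|/4$. By compactness, this set of $\vartheta$ has $W$-measure at least $c$ for every $\theta$ in the support.

For these parameters, the $L^2$ distance between the hypothesized and true signals is at most $(1/4+o(1))|\theta|\sqrt{\psi(t)}$ as $t\to\infty$. By Jensen's inequality, $\log R_{\nu+t}+C$ is at least the average of the corresponding log-likelihood ratios. This average is Gaussian, with mean at least $c\psi(t)$ and variance at most $C\psi(t)$. The bound for $T_A$ follows.

Finally, \eqref{sr} shows that $\tb\le T_A$ for $A=e^{b+\ell}$.
\end{proof}

Write $\hat\theta_t=\Eb[\theta\mid\Fc_t]$.

\begin{lemma}\label{l3}
Assume $\mathbf{CP}$ and $\mathbf{CS}$. Fix a small $\varepsilon>0$ and let $\eta=b^\varepsilon(b^{-1}+b^{-p})$. W.o.p., the following hold simultaneously for all $t\in[\sigma,\tb]$, with nonrandom error bounds.

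(a) We have $\sigma>\nu$, $Y_t>a-2\ell$, and
\[
|H-b|\le b^{1/2+\varepsilon},\qquad|I_\theta\psi(t-\nu)-H|\le b^\varepsilon .
\]

(b) The posterior at time $t$ puts all but a negligible mass on the pairs $(\vartheta,s)$ with
\[
|s-\nu|\le b^\varepsilon,\qquad|\vartheta-\theta|\le b^\varepsilon(b^{-1/2}+b^{-p}).
\]
Moreover, $m_t=S(t-\nu)\bigl(\hat\theta_t+O(b^{\varepsilon-p})\bigr)$.

(c) The price satisfies
\[
G_t=(1+O(\eta))\,\frac{|\theta|^2}{|\hat\theta_\sigma|^2}\,\frac{\Psi'(H/I_\theta)}{I_\theta}.
\]
\end{lemma}

\begin{proof}
Take $\delta>0$ sufficiently small in terms of $\varepsilon$ and $\gamma$, and let $t_b=\Psi(Cb)$. W.o.p.,
\[
b\le\nu\le b^\delta/\rho,\qquad\nu<\sigma<\tb\le\nu+t_b .
\]
Here we used $\mathbf{CP}$, Lemma~\ref{l2}, and $\Pb(\sigma\le\nu)=\alpha e^\ell\le e^{-2\ell}$.

Since $q$ is a supermartingale, it reaches $e^\ell q_\sigma$ after $\sigma$ with probability at most $e^{-\ell}$. Thus w.o.p.\ $Y_t>a-2\ell$, and hence $q_t\le e^{-\ell}$, for all $t\ge\sigma$.

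\emph{Step 1: the likelihood ratio field.} Condition on $(\theta,\nu)$. For $t\in[\nu,\nu+t_b]$ and $0\le s\le t$, write
\[
L_t(\vartheta,s)-L_t(\theta,\nu)=M-d^2/2 .
\]
Here $M$ is the Wiener integral over $[0,t]$ of $\vartheta S(\cdot-s)-\theta S(\cdot-\nu)$, and $d$ is the $L^2[0,t]$ norm of this function. Between $s$ and $\nu$ only one of the two signals is present, so
\begin{equation}\label{sep}
d^2\ge c\,\psi(|s-\nu|).
\end{equation}

Let $\kappa(s)=(b+|s-\nu|)^\delta$. We claim that w.o.p.
\begin{equation}\label{field}
|M|\le\kappa(s)(1+d)\qquad\text{for all such $s,t$ and all $\vartheta\in\operatorname{supp}W$}.
\end{equation}
On each unit cube of values $(\vartheta,s,t)$, the Gaussian field $M$ is H\"older continuous of order $1/2$ in $L^2$. The H\"older constant is polynomial in $b+|s-\nu|$. Divide the cube into polynomially many subcubes, so small that the H\"older constant times the square root of the side is at most one.

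By Dudley's entropy bound, the expected oscillation of $M$ on each subcube is at most $C$. By the Borell--TIS inequality, \eqref{field} fails on a given subcube with probability at most $Ce^{-c\kappa(s)^2}$; see \cite{AT} for both tools. Summing over all subcubes proves the claim.

It follows from \eqref{field} that
\begin{equation}\label{two}
-2\kappa(s)^2-d^2\le M-d^2/2\le2\kappa(s)^2-d^2/4 .
\end{equation}

\emph{Step 2: proof of (a).} The posterior odds are
\begin{equation}\label{Z}
e^{Y_t}-1=\rho\,e^{L_t(\theta,\nu)}Z_t,\qquad Z_t=\int_0^t\!\!\int e^{\rho(t-s)+M-d^2/2}\,W(d\vartheta)\,ds .
\end{equation}
Since $\rho t\le2b^\delta$, inequalities \eqref{sep} and \eqref{two} give $\log Z_t\le Cb^{2\delta}$.

For a lower bound, keep only $s\in[\nu-b^{-k},\nu]$ and $|\vartheta-\theta|\le b^{-k}$. We choose the constant $k$ so large that $d\le1$ on this set. The support of $W$ can be partitioned into polynomially many cells of diameter at most $b^{-k}$. Therefore, w.o.p.\ the cell containing $\theta$ has mass at least $e^{-b^\delta}$. Using \eqref{two} again, we obtain
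\begin{equation}\label{logZ}
|\log Z_t|\le Cb^{2\delta},\qquad t\in[\nu,\nu+t_b].
\end{equation}

Put $r=b^{3\delta}$. By \eqref{Z} and \eqref{logZ},
\[
H_{b-r}\le I_\theta\psi(\sigma-\nu)\le I_\theta\psi(\tb-\nu)\le H_{b+r}.
\]
The difference $H_{b+r}-H_{b-r}$ has the law of $H_{2r}$. Gaussian tail bounds show that w.o.p.\ it is at most $4r$ and $|H-b|\le b^{1/2+\delta}$. This proves (a). In particular, $t-\nu$ is of order $\Psi(b)$ on $[\sigma,\tb]$.

\emph{Step 3: proof of (b).} The posterior mass of $\{s>t\}$ is $q_t\le e^{-\ell}$. On $\{s\le t\}$, the posterior density is at most the integrand in \eqref{Z} divided by $Z_t$. By \eqref{sep}, \eqref{two} and \eqref{logZ}, the set $\{s\le t,\ d^2>r\}$ has posterior mass at most $e^{-cr}$. This remains true if the mass is weighted by a fixed power of $b+|s-\nu|$.

Suppose that $s\le t$ and $d^2\le r$. Then $|s-\nu|\le\Psi(Cr)$ by \eqref{sep}. For $u$ in the second half of $[\nu,t]$, condition $\mathbf{CS}$ gives
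\begin{equation}\label{ratio}
S(u-s)/S(u-\nu)=1+O\bigl(\Psi(Cr)/\Psi(b)\bigr).
\end{equation}
The integral of $S(u-\nu)^2$ over that half is of order $b$. Hence $d^2\le r$ forces
\[
|\vartheta-\theta|\le C\sqrt{r/b}+C\,\Psi(Cr)/\Psi(b).
\]
By \eqref{rv}, this proves the first part of (b). The formula for $m_t$ follows from \eqref{ratio} at $u=t$ and the weighted bound above.

\emph{Step 4: proof of (c).} Apply (a) and (b) with $\varepsilon/4$ in place of $\varepsilon$, and let $v=b^{\varepsilon/4}(b^{-1/2}+b^{-p})$. On $[\sigma,\tb]$, Step 3 gives
\[
\|\mathsf{Cov}(\theta,f_t\mid\Fc_t)\|\le Cv^2S(t-\nu).
\]
By (a), the quadratic variation of the martingale $\hat\theta$ on this interval is w.o.p.\ at most $Cv^4b^{\varepsilon/4}$. The exponential martingale inequality therefore gives, w.o.p.,
\[
\sup_{\sigma\le t\le\tb}|\hat\theta_t-\hat\theta_\sigma|\le v^2b^{\varepsilon/4}=O(\eta).
\]
Also, by (a) and \eqref{rv},
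\[
S(t-\nu)^{-2}=\Psi'(\psi(t-\nu))=(1+O(\eta))\,\Psi'(H/I_\theta).
\]
Substitute these estimates and (b) into the definition of $G_t$. Since $q_t$ and $\rho$ are negligible, we obtain (c).
\end{proof}

Take $K=2p+2$, and let $G$ be $G_\sigma$ truncated to $[b^{-K},b^K]$. Lemma~\ref{l2} gives $\mathbf C_1$. Lemma~\ref{l3}(c) gives $\mathbf C_2$ with $\eta=b^\varepsilon(b^{-1}+b^{-p})$ for every small $\varepsilon>0$. Thus Theorem~\ref{t1} applies.

\subsection{When Are the Shiryaev and SR Procedures Third-Order Optimal?}

\begin{theorem}\label{t2}
Assume $\mathbf{CP}$ and $\mathbf{CS}$.

(i) For every $\varepsilon>0$,
\[
\Delta(T^*)=O\bigl(b^{p-3+\varepsilon}+b^{-p-1+\varepsilon}\bigr).
\]
In particular, $T^*$ is third-order optimal if $\gamma>1/3$.

(ii) Let $T$ be either $T_S$, or $T_A$ with $A=(1-\alpha)/(\alpha\rho)$. Then $T\in\Cb(\alpha)$ and
\begin{equation}\label{uneq}
\Delta(T)=\bigl(p\,\Ent(I_\theta^{-p})+o(1)\bigr)\frac{\Psi(b)}{b}.
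\end{equation}
If $I_\theta=I$ almost surely and $\gamma<2$, then
\begin{equation}\label{eq}
\Delta(T)=\bigl(p(p-1)^2+o(1)\bigr)\frac{\Psi(b/I)}{b^2}.
\end{equation}
No other threshold with $T_A\in\Cb(\alpha)$ lowers the delay by more than a negligible amount.
\end{theorem}

\begin{proof}
By Lemma~\ref{l3} and \eqref{rv}, w.o.p.
\[
G=(1+o(1))\,pI_\theta^{-p}\Psi(b)/b,
\]
with a uniform $o(1)$. Since $b^{-K}\le G\le b^K$, the exceptional event contributes negligibly to all expectations below. Part (i) now follows from \eqref{e1}. Formula \eqref{uneq} for $T_S$ follows from \eqref{e2}.

Next suppose that $I_\theta=I$ and $\gamma<2$. Then $p>1/2$, so we may choose $\varepsilon$ such that $\eta=o(b^{-1/2})$. The difference $|\theta|^2-|\hat\theta_\sigma|^2$ is now the trace of the posterior covariance of $\theta$. It is $O(\eta)$ by Lemma~\ref{l3}(b), applied with $\varepsilon/2$.

Write $G=\bar G(1+V)$, where $\bar G=\Psi'(b/I)/I$. By Lemma~\ref{l3}(c) and \eqref{rv}, w.o.p.
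\[
V=(p-1+o(1))\frac{H-b}{b}+O(\eta),
\]
and $V$ is uniformly small on this event. Therefore
\[
\Eb V=o(b^{-1/2}),\qquad\Eb V^2=\frac{2(p-1)^2+o(1)}{b}.
\]
Let $\Phi(v)=(1+v)\log(1+v)-v$, which is asymptotic to $v^2/2$ at zero. Then
\[
\Ent(G)=\bar G\,\bigl[\Eb\Phi(V)-\Phi(\Eb V)\bigr]=\bar G\,\frac{(p-1)^2+o(1)}{b}.
\]
The right side of \eqref{e2} is $o(\bar G/b)$, and $\bar G\sim p\Psi(b/I)/b$. This proves \eqref{eq} for $T_S$.

It remains to treat the SR procedure. Let $1+\rho A=e^y$ with $|y-a|\le1$, and put $\tau'=\tau_{y+\sqrt\rho}$. By \eqref{sr} and Jensen's inequality, $R_{\tau'}\ge A$ unless
\[
\Eb[(\tau'-\nu)^+\mid\Fc_{\tau'}]>\rho^{-1/2}.
\]
By Markov's inequality and Lemma~\ref{l2}, this event has negligible probability. Thus $T_A\ge\tau_y$ always, and $T_A\le\tau'$ w.o.p. Lemmas~\ref{l1}(ii) and~\ref{l2} now give, uniformly in $y$,
\[
e^{-y}(1-\ngl)\le\PFA(T_A)\le e^{-y},\qquad\EDD(T_A)=\EDD(\tau_y)+\ngl .
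\]
The choice $y=a$ transfers \eqref{uneq} and \eqref{eq} to $T_A$.

Finally, $\PFA(T_A)$ is nonincreasing in $A$. Hence $T_A\in\Cb(\alpha)$ requires $y\ge a-\ngl$. The last assertion follows from Lemma~\ref{l1}(ii) and the monotonicity of the delay in $A$.
\end{proof}

\begin{corollary}\label{c1}
Assume $\mathbf{CP}$ and $\mathbf{CS}$. The Shiryaev and SR procedures of Theorem~\ref{t2} are third-order optimal if and only if, as $t\to\infty$,
\[
\psi(t)/t\to\infty\quad\text{when $I_\theta$ is not constant},\qquad
\psi(t)/\sqrt t\to\infty\quad\text{when $I_\theta$ is constant}.
\]
If $I_\theta=I$ and $\psi(t)\sim\sqrt t$, their excess delay tends to $2/I^2$.
\end{corollary}

\begin{proof}
The quantity $\Ent(I_\theta^{-p})$ is positive unless $I_\theta$ is constant, so the first case follows from \eqref{uneq}. In the second case, use \eqref{eq} if $\gamma<2$ and \eqref{uneq} if $\gamma\ge2$. The last assertion is \eqref{eq} with $p=2$.
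\end{proof}

\subsection{A Third-Order Optimal Procedure for Every Power Law}

For small $\gamma$, the bound in Theorem~\ref{t2}(i) does not tend to zero. We then let the threshold follow the evolution of the price. In this subsection $W$ has finite support, $\gamma<1$, and $S(t)=t^{(\gamma-1)/2}$ for large $t$.

\emph{The boundary.} Let $J=\lceil p\rceil$. Define polynomials by $P_0(x)=1-x$ and
\begin{equation}\label{rec}
P_j'+P_j''=-(p-j)P_{j-1}-(p-1)P_{j-1}',\qquad1\le j\le J .
\end{equation}
Each equation determines $P_j$ up to the constant $P_j(0)$. Put
\[
F(z,x)=e^{-x}-\sum_{j=0}^Jz^jP_j(x).
\]
Since $F(0,\cdot)=\varphi$, the implicit function theorem gives an analytic critical point $\chi(z)$ of $F(z,\cdot)$ for small $z$, with $\chi(0)=0$.

The coefficient of $z^j$ in $F(z,\chi(z))$ equals $-P_j(0)$ plus a quantity determined by $P_0,\dots,P_{j-1}$. We choose the constants $P_j(0)$ successively so that
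\begin{equation}\label{fit}
F(z,\chi(z))=O(z^{J+1}).
\end{equation}
For example, $P_1(x)=(p-1)(x^2/2-x)$ and $\chi(z)=-(p-1)z+O(z^2)$.

\emph{The procedure.} At time $\sigma$, compute a posterior mode $\theta^\circ$ of $\theta$ and a posterior median $\nu^\circ$ of $\nu$. Put $I^\circ=I_{\theta^\circ}$. For $t\ge\sigma$, let $u_t$ be $I^\circ(t-\nu^\circ)^\gamma/\gamma$ truncated to $[b/2,2b]$. Given $\lambda>0$, define
\[
G_t^\circ=p(\gamma/I^\circ)^pu_t^{p-1},\qquad x_t=Y_t+\log(G^\circ_t/\lambda),\qquad
T^\circ=\inf\{t\ge\sigma:x_t\ge\chi(1/u_t)\}.
\]

\begin{theorem}\label{t3}
Assume $\mathbf{CP}$ and $\mathbf{CS}$. Suppose that $W$ has finite support, $0<\gamma<1$, and $S(t)=t^{(\gamma-1)/2}$ for large $t$. Then there is a $\lambda$ of order $b^{p-1}/\alpha$ such that $\PFA(T^\circ)=\alpha$ and
\[
\Delta(T^\circ)=O(b^{-1+\varepsilon})\qquad\text{for every }\varepsilon>0 .
\]
\end{theorem}

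\begin{proof}
\emph{Choice of $\lambda$.} Let $\lambda\alpha/b^{p-1}$ range over $[1/C_0,C_0]$, where $C_0$ is a constant. The boundary for $Y$ is then $a+O(1)$, so $\sigma<T^\circ<\tb$. At the alarm, $\lambda q_{T^\circ}$ lies between $cb^{p-1}$ and $Cb^{p-1}$, where $c$ and $C$ do not depend on $C_0$. For large $C_0$, the false alarm probability therefore exceeds $\alpha$ at one end of the range and is below $\alpha$ at the other.

Since $p>1$, the boundary for $Y$ is nonincreasing in $t$ when $b$ is large. For $\lambda'>\lambda$, identity \eqref{wald} then gives
\[
0\le\rho\,\Eb[T^\circ(\lambda')-T^\circ(\lambda)]\le\log(\lambda'/\lambda).
\]
Hence $\Eb q_{T^\circ}$ is continuous in $\lambda$, and it equals $\alpha$ for some $\lambda$ in the range.

\emph{Verification.} Let $\zeta$ be the first $t\ge\sigma$ at which one of the following conditions fails:
\[
b/2<u_t<2b,\qquad t-\sigma<b^{p-1+\varepsilon},\qquad Y_t>a-2\ell,\qquad
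\bigl|G_t^\circ|m_t|^2/2-1\bigr|<b^{\varepsilon-p}.
\]
Apply Lemma~\ref{l3} with $\varepsilon/2$. Because $W$ has finite support, w.o.p.\ $\theta^\circ=\theta$, the difference $\hat\theta_t-\theta$ is negligible, and $|\nu^\circ-\nu|\le b^{\varepsilon/2}$. It follows that $\zeta>\tb$ w.o.p.

For $\sigma\le t<\zeta\wedge\tb$ we have $|x_t|\le3\ell$ and $dt=G_t^\circ\,du_t$. Moreover,
\[
dU_t=(1+O(b^{\varepsilon-p}))\,du_t,\qquad d\langle Y\rangle_t=2(1+O(b^{\varepsilon-p}))\,du_t .
\]
Put $Q_t=G_t^\circ\sum_ju_t^{-j}P_j(x_t)$. By It\^o's formula, the drift of $Q$ per unit of time is
\[
\sum_{j=0}^Ju_t^{-j}(P_j'+P_j'')+\sum_{j=0}^Ju_t^{-j-1}\bigl((p-1-j)P_j+(p-1)P_j'\bigr)+O(\ell^Cb^{\varepsilon-p}),
\]
where the polynomials are evaluated at $x_t$. By \eqref{rec}, this equals $-1+O(\ell^Cb^{\varepsilon-p})$. The interval has length at most $b^{p-1+\varepsilon}$. On it, $q_t$ is negligible and $Q_t$ is polynomially bounded.

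For any stopping time $T$ with values in $[\sigma,\tb]$, optional stopping therefore gives
\[
\EDD(T\wedge\zeta)-\EDD(\sigma)=\Eb[Q_\sigma-Q_{T\wedge\zeta};\zeta>\sigma]+O(b^{3\varepsilon-1}).
\]
By $\mathbf C_1$, $\EDD(T)=\EDD(T\wedge\zeta)+\ngl$. Since $\lambda q_T=G_T^\circ e^{-x_T}$, we obtain
\begin{equation}\label{ver}
\begin{split}
\EDD(T)+\lambda\PFA(T)={}&D_0+\Eb[G_T^\circ F(1/u_T,x_T);T<\zeta]\\
&+\lambda\Eb[q_T;T\ge\zeta]+O(b^{3\varepsilon-1}).
\end{split}
\end{equation}
Here $D_0=\EDD(\sigma)+\Eb[Q_\sigma;\zeta>\sigma]$ does not depend on $T$, and the error is uniform in $T$.

Let $0<z\le2/b$. For large $b$, the function $F(z,\cdot)$ is convex on $[-1,1]$. For $1\le|x|\le3\ell$, it is at least $\varphi(x)-O(\ell^C/b)>0$. By \eqref{fit}, the first expectation in \eqref{ver} is therefore at least $-Cb^{-2}$ for every $T$, and it is $O(b^{-2})$ for $T=T^\circ$.

The next term in \eqref{ver} is nonnegative. It is negligible for $T=T^\circ$, because $\lambda q_{T^\circ}\le Cb^{p-1}$. Consequently,
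\[
\EDD(T^\circ)+\lambda\alpha\le\EDD(T)+\lambda\PFA(T)+O(b^{3\varepsilon-1}).
\]
Since $\lambda\alpha e^{-\ell}$ is negligible, Lemma~\ref{l1}(i) completes the proof.
\end{proof}

\subsection{Higher-Order Approximation to the Optimal Delay}

If $\gamma<2$, then $S(\cdot-s)-S$ is square integrable. Using a two-sided Brownian motion $w$, define
\[
\xi_\theta(s)=\int\bigl(S(u-s)-S(u)\bigr)\,\theta\cdot dw_u,\qquad
h_\theta=\Eb\log\int_{\mathbb R}e^{\xi_\theta(s)-\frac12\mathsf{Var}\,\xi_\theta(s)}\,ds .
\]

\begin{theorem}\label{t4}
Assume $\mathbf{CP}$ and $\mathbf{CS}$. If $\gamma>1$, then
\[
\EDD^*=\Eb\Psi(b/I_\theta)+o(1).
\]
If $\gamma<2$ and $W$ has finite support, then $h_\theta$ is finite and
\[
\EDD^*=\Eb\Psi\Bigl(\frac b{I_\theta}\Bigr)+\frac{p\Psi(b)}b
\Bigl\{\Eb\bigl[I_\theta^{-p}\bigl(p-1-h_\theta-\log W\{\theta\}\bigr)\bigr]-\Ent(I_\theta^{-p})+o(1)\Bigr\}.
\]
\end{theorem}

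\begin{proof}
Let $u=I_\theta\psi((T_S-\nu)^+)$. Its moments are polynomially bounded by Lemma~\ref{l2}, and $u=H+O(b^\varepsilon)$ w.o.p.\ by Lemma~\ref{l3}. Recall that $H$ is independent of $\theta$, with mean $b$ and variance $2b$. Taylor's formula and \eqref{rv} give
\begin{equation}\label{tay}
\EDD(T_S)=\Eb\Psi(b/I_\theta)+\Eb\Bigl[\frac{\Psi'(b/I_\theta)}{I_\theta}(u-b+p-1)\Bigr]+o\Bigl(\frac{\Psi(b)}b\Bigr).
\end{equation}
The middle term is $O(b^{\varepsilon-1}\Psi(b))$. Together with \eqref{uneq}, this proves the first assertion.

For the second assertion, condition on $(\theta,\nu)$ and extend $w$ to negative times. Let $Z_\infty$ be the integral in the definition of $h_\theta$, with the origin of time moved to $\nu$.

Step 1 of Lemma~\ref{l3} also applies with $\vartheta=\theta$ and $t=\infty$. It shows that $\Pb(\log Z_\infty>Cb^{2\delta})$ is negligible. Since the law of $Z_\infty$ does not depend on $b$, the positive part of $\log Z_\infty$ is integrable. Jensen's inequality on $s\in[0,1]$ shows that the negative part is integrable too.

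As in Step 3 of that proof, w.o.p.\ only $\vartheta=\theta$ and $|s-\nu|\le b^\varepsilon$ contribute appreciably to $Z_{T_S}$ and $Z_\infty$. Take such an $s$, and let $t-\nu$ be of order $\Psi(b)$. The exponent $M-d^2/2$ then differs from its value at $t=\infty$ by a Gaussian variable whose mean and variance are
\[
O\bigl(b^{2\varepsilon}\Psi(b)^{\gamma-2+\varepsilon}\bigr)=O(b^{-c}).
\]
Apply the argument for \eqref{field} to the centered difference multiplied by $b^{c/2}$. It shows that the difference is uniformly $o(1)$ w.o.p. Hence, w.o.p.,
\[
\log Z_{T_S}=\log W\{\theta\}+\log Z_\infty+o(1).
\]

By \eqref{Z}, $L_{T_S}(\theta,\nu)=b+\log(1-\alpha)-\log Z_{T_S}$ on $\{T_S>\nu\}$. Wald's identity for $u+\sqrt2B_u$ now gives
\[
\Eb[u\mid\theta]=b-\log W\{\theta\}-h_\theta+o(1).
\]
Substitute this into \eqref{tay} and subtract \eqref{uneq}.
\end{proof}

As a check, take $S\equiv1$ and known $\theta$. The two halves of the integral in $h_\theta$ are independent, and each is the reciprocal of $I$ times a standard exponential variable. This gives $h_\theta=1+C_E-\log I$, where $C_E$ is Euler's constant. The expansion becomes $(b+\log I-1-C_E)/I+o(1)$, in agreement with Shiryaev's formula \cite{Sh} for mean time $e^b$ between false alarms.

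\section{Third-Order Minimax Optimality}\label{s4}

We keep the signal model of Section~\ref{s3}, but now regard the change point as a fixed unknown number. Let $\Eb_v$ denote expectation when $\nu=v$ and $\theta$ has distribution $W$. Pollak's risk and its optimal value are
\[
\SEDD(T)=\sup_{v:\,\Pb_\infty(T>v)>0}\Eb_v[T-v\mid T>v],\qquad
\SEDD^*(\Gamma)=\inf_{\Eb_\infty T\ge\Gamma}\SEDD(T).
\]
For a large $\Gamma$, choose $b$, $\alpha$ and $\rho$ by
\begin{equation}\label{cal}
\Gamma=e^b\bigl(1-2e^{-(\log b)^2}\bigr),\qquad\alpha=\rho=e^{-b/2}.
\end{equation}
Then $\mathbf{CP}$ holds, $\ell=(\log b)^2$, and $b=\log\Gamma+\ngl$.

\begin{theorem}\label{t5}
Assume $\mathbf{CS}$ and \eqref{cal}. Then $\SEDD^*(\Gamma)=\EDD^*+\ngl$. Moreover, let $T\in\Cb(\alpha)$ have delay bounded by a fixed power of $b$. The randomized procedure $\widehat T$ constructed below satisfies
\[
\Eb_\infty\widehat T\ge\Gamma,\qquad\SEDD(\widehat T)\le\SEDD^*(\Gamma)+\Delta(T)+\ngl .
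\]
In particular, $\widehat T$ is third-order minimax if $T=T^*$ and $\gamma>1/3$. It is also third-order minimax if $T=T^\circ$ and the assumptions of Theorem~\ref{t3} hold.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We use Shiryaev's device of repeated application \cite{Sh}. Let $T$ satisfy $\mu=\Eb_\infty T\ge\Gamma$. Truncation at a fixed time does not increase $\SEDD$, so we may assume that $\mu<\infty$.

Restart $T$ after each alarm. At time zero, begin with a simulated run whose age $v$ has density $\Pb_\infty(T>v)/\mu$ and whose data are noise conditioned on $T>v$. Under $\Pb_\infty$, the alarms form a stationary renewal process. The first alarm $T'$ has density at most $1/\Gamma$, so
\[
\PFA(T')\le\frac1{\rho\Gamma}\le\alpha(1+3e^{-\ell}).
\]
At every time before the change, the current run has the same law as at time zero. The mean time from the change to the next alarm is therefore
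\[
\frac1\mu\int_0^\infty\Eb_v(T-v)^+\,dv\le\SEDD(T).
\]
Thus $\EDD(T')\le\SEDD(T)$.

Now use $\tb$ with probability $6e^{-\ell}$ and $T'$ otherwise. This procedure belongs to $\Cb(\alpha)$, and its delay is at most $\SEDD(T)+\ngl$. Hence $\SEDD^*(\Gamma)\ge\EDD^*-\ngl$.

\emph{Construction.} We adapt Pollak's quasi-stationary start \cite{Po}. Let $\PFA(T)=\alpha'\le\alpha$, and put $\rho'=\rho/(1-\alpha')$. Restart $T$ at the points of an independent Poisson process of rate $\rho'$. At time zero, begin with a simulated run whose age $v$ has the probability density
\[
g(v)=\rho'e^{-\rho v}\,\Pb_\infty(T>v)
\]
and whose data are noise conditioned on $T>v$. Let $\widetilde T$ be the first alarm.

Decomposing at the last restart shows that $\pi(t)=\Pb_\infty(\widetilde T>t)$ satisfies
\[
\pi(t)=e^{-(\rho'-\rho)t}\int_t^\infty g(v)\,dv+\int_0^t\rho'e^{-\rho'v}\,\Pb_\infty(T>v)\,\pi(t-v)\,dv .
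\]
The unique locally bounded solution is $\pi(t)=e^{-(\rho'-\rho)t}$. So $\widetilde T$ is exponential under $\Pb_\infty$, with mean $(1-\alpha')/(\alpha'\rho)\ge(1-\alpha)e^b$.

The same decomposition shows that, given $\widetilde T>t$, the age of the current run has density $g$. This is the conditional density of $\nu$ given $T>\nu$ in the Bayesian problem. If a change occurs at time $t$ and the current run is not interrupted, its conditional mean delay is therefore $\EDD(T)/(1-\alpha')$. The conditional probability of an interruption is at most $\rho'\EDD(T)/(1-\alpha')$, which is negligible.

To control the delay after an interruption, we add a backup test. Let $T_B$ be the earliest right endpoint of a block $[k2^j,(k+1)2^j]$, with integers $j,k\ge0$, such that
\[
|X_{(k+1)2^j}-X_{k2^j}|^2\ge12\,b\,2^j .
\]
Define
\[
\widehat T=\widetilde T\wedge T_B\wedge\ell e^b .
\]

\emph{False alarms.} At most $2\ell e^b$ blocks end by time $\ell e^b$. Under $\Pb_\infty$, each raises an alarm with probability at most $2^{N/2}e^{-3b}$. Thus $\Pb_\infty(T_B\le\ell e^b)\le C\ell e^{-2b}$. For large $b$ it follows that
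\[
\Eb_\infty\widehat T\ge(1-\alpha)e^b(1-e^{-\ell})-C\ell^2e^{-b}\ge\Gamma .
\]
For $t<\ell e^b$ we have $\pi(t)\ge e^{-2\ell}$, and hence $\Pb_\infty(\widehat T>t)\ge\pi(t)(1-\ngl)$.

\emph{Delay.} Suppose that the change occurs at time $t$. For each $j$, the interval $[t+2^j,t+3\cdot2^j]$ contains a block of length $2^j$. By $\mathbf{CS}$, the increment of $X$ over this block, divided by $2^{j/2}$, has a mean of squared norm at least $c\psi(2^j)$. Once $\psi(2^j)\ge Cb$, the block fails to raise an alarm with probability at most $e^{-c\psi(2^j)}$.

These blocks are independent of the data before $t$. The backup delay therefore has a polynomially bounded conditional second moment. By the Cauchy--Schwarz inequality, interruptions contribute negligibly, uniformly in $t$. We conclude that
\[
\SEDD(\widehat T)\le\EDD(T)+\ngl .
\]
Combining this with the lower bound gives the stated inequality. Taking the infimum over $T$ gives $\SEDD^*(\Gamma)=\EDD^*+\ngl$.
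\end{proof}

\section{Concluding Remarks and Future Challenges}\label{s5}

\subsection{Remarks}

1. The ratio $\Dc(T)/\Eb G$ in Theorem~\ref{t1} is the Kullback--Leibler divergence between two laws on $\Fc_T$. The first is the law of the data weighted by the price $G$. The second is the law of the data given a false alarm. Thus a good procedure is one whose false alarms resemble its price-weighted true detections.

2. The two thresholds in Corollary~\ref{c1} have different origins. An unknown amplitude makes the price fluctuate by a constant factor. With a known amplitude, the price still depends on the random age of the change at the alarm, and its relative fluctuation is of order $b^{-1/2}$ when $\gamma\ne1$. In both cases the loss is of the order of the mean price $\Psi(b)/b$ times the squared relative fluctuation.

3. For $\gamma>1$, Corollary~\ref{c1} shows that the mixture SR procedure proposed in \cite{TS} is already third-order optimal in the present model, for every $W$ satisfying $\mathbf{CS}$. Our criteria average over $\theta$, whereas the first-order criterion of \cite{TS} is pointwise.

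\subsection{Future Challenges}

1. All the proofs use continuous observation, which eliminates overshoot. We expect the same two thresholds for Gaussian data in discrete time, but we have not proved this.

2. For $\gamma\le1/3$, our explicit third-order procedure requires a finitely supported prior and a power-law signal. Continuous amplitude priors remain open in this range.

3. We have not treated Lorden's criterion, which conditions on the least favorable pre-change history. It would be interesting to know how far CUSUM is from optimal under that criterion when $\psi$ is sublinear.

\end{document}
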